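# Dimension-Free $l_0$ Sparsity in Inverse Covariance Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Both the $l_0$ and the $l_1$ penalized log-likelihood produce a precision matrix whose inverse is entrywise close to the sample covariance. We ask how many non-zeros such a fit needs when nothing is assumed about the data. We show that every $p\times p$ correlation matrix, singular or not, is entrywise within $\epsilon$ of the inverse of a positive definite matrix with $O(p/\epsilon^2)$ non-zeros. A greedy coordinate descent algorithm finds this matrix, and the bound is optimal up to a constant for $p\ge\epsilon^{-3}$. Our main result is that the fit can be chosen with $O(\epsilon^{-2}\log(1/\epsilon))$ non-zeros in every row, which is optimal up to the logarithm. Gaussian graphical models of bounded degree, with no hidden variables, therefore approximate all correlation matrices in all dimensions.

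## I. Introduction

In covariance selection [1] a Gaussian vector is described by the graph of non-zeros of its inverse covariance. One looks for a graph that has few edges and is compatible with the sample covariance $S$. Marjanovic and Hero [2] do this by applying **C**oordinate **D**escent (**CD**) to an $l_0$ **P**enalized **L**og-**L**ikelihood (**PLL**). In simulations they obtain sparser graphs than those given by the $l_1$ penalty [3], [4].

Their convergence analysis also indicates what compatibility means. At a fixed point of their algorithm, the fitted covariance equals $S$ on the support and differs from it by a bounded amount elsewhere [2, Lemmas 2 and 3]. The $l_1$ optimality conditions likewise bound every entry of the residual. Each penalty thus selects a point from a set of the form
$$\{X\succ0:\ |[X^{-1}]_{ij}-s_{ij}|\le\epsilon\text{ for all }i,j\}.$$
How sparse is the sparsest point of this set? In particular, does the existence of a sparse point say anything about the data?

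We show that, in large dimension, the worst case is governed by $\epsilon$ alone. Average degree of order $\epsilon^{-2}$ always suffices and is sometimes necessary. Maximum degree $O(\epsilon^{-2}\log(1/\epsilon))$ always suffices. With a larger power of $1/\epsilon$, a fit of bounded degree and bounded operator norm can be computed in polynomial time.

Greedy methods for covariance selection appear in [5], [6], and the guarantees in [6] assume a sparse true model. The private estimator in [7] repeatedly selects the worst fitted entry, as our algorithms do. The closest sparsification theorem we know is that of Echave-Sustaeta Rodríguez, Abiad and Röttger [8], which builds on [9]. It gives $O(p/\epsilon^2)$ edges with a stronger, spectral, form of approximation, but requires $S^{-1}$ to be an M-matrix.

For general $S$, two bounds follow quickly from known ideas. The entropy argument used for discrete distributions, for example in [10], gives $O(p\epsilon^{-2}\log(1/\epsilon))$ edges with no control of the degree (Remark 1). The Johnson–Lindenstrauss lemma [11], combined with the rigidity of lateration graphs [12], [13], gives degree $O(\epsilon^{-2}\log p)$. The factor $\log p$ cannot be removed by reducing the rank further [14], [15]. To our knowledge, neither the optimal number of edges nor a degree bound independent of $p$ has been established before.

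Several of our tools are borrowed. The analysis in stages of halving tolerance follows Khachiyan [16]. The lower bound is a counting argument in the spirit of [14], [15], based on Warren's theorem [17]. Replacing a vertex by copies is a standard way to reduce degree, see for example [18]. It ordinarily adds variables, whereas here the copies must be stored inside the $p$ given ones.

Section II fixes notation and Section III states the problem. Section IV develops two algorithms, Section V gives the sparsity bounds, and Section VI concludes. Quoted results are in Appendix A and proofs are in Appendix B.

## II. Notation

For a symmetric matrix $X=[x_{ij}]$, we write $\|X\|_0$ for the number of non-zero entries, $\|X\|_1=\sum_{i,j}|x_{ij}|$ and $\|X\|_\infty=\max_{i,j}|x_{ij}|$. The graph of $X$ joins $i\ne j$ when $x_{ij}\neq0$, and $\deg(X)$ is its maximum degree. The symbols $\succ$ and $\succeq$ refer to the positive semi-definite order.

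The standard unit vectors are $e_i$, the vector of ones is $\mathbf 1$, and
$$E_{ij}=\tfrac12(e_ie_j^T+e_je_i^T).$$
Thus $\|E_{ij}\|_1=1$, also when $i=j$. For vectors, $\|\cdot\|$ is the Euclidean norm. The indicator function is $\mathbb I(\cdot)$. Logarithms are natural, constants in $O(\cdot)$ are absolute, and $p\ge2$.

## III. The $l_0$ Fitting Problem

Let $\mathcal C_p$ be the set of $p\times p$ matrices $S\succeq0$ with all $s_{ii}\le1$. Any covariance matrix can be brought into $\mathcal C_p$ by rescaling the variables, which changes no graph. For $X\succ0$ define
$$f_S(X)=-\log\det X+\operatorname{tr}(SX),\qquad \rho(X)=\|X^{-1}-S\|_\infty .$$
We call $X\succ0$ an **$\epsilon$-fit** of $S$ if $\rho(X)\le\epsilon$. One always exists, namely $(S+\epsilon I)^{-1}$. The quantities of interest are
$$\mathcal N(p,\epsilon)=\max_{S\in\mathcal C_p}\min_X\|X\|_0,\qquad \mathcal D(p,\epsilon)=\max_{S\in\mathcal C_p}\min_X\deg(X),$$
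where $X$ ranges over the $\epsilon$-fits of $S$.

The $l_0$-PLL objective of [2] is $\mathcal L(X)=f_S(X)+\lambda\|X\|_0$, and the $l_1$-PLL objective is $f_S(X)+\mu\|X\|_1$, with $\lambda,\mu>0$. Call $X$ an element-wise minimizer if $\mathcal L$ cannot be reduced by adding a multiple of a single $E_{ij}$. Global minimizers have this property, as do the fixed points of the CD algorithm of [2].

The following theorem shows that both penalties produce fits, and that neither guarantees a sparse one.

**Theorem 1.** Let $S\in\mathcal C_p$ and $0<\epsilon<1$.

(a) If $\lambda\le\epsilon^2/32$, every element-wise minimizer of $\mathcal L$ is an $\epsilon$-fit. The $l_1$-PLL minimizer has $\rho(X)=\mu$.

(b) If $S=\frac12(I+\mathbf 1\mathbf 1^T)$, the graph of the $l_1$-PLL minimizer is complete for every $\mu<1/2$.

(c) For every $p$ and $\lambda$ there is a correlation matrix $S\succ0$ for which every global minimizer of $\mathcal L$ has a complete graph.

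*Proof.* See Appendix B.

**Remark 1.** Shrinking a correlation matrix $S$ to $S'=(1-\epsilon)S+\epsilon I$ gives a first bound. We have $f_{S'}(I)=p$ and $f_{S'}\ge p+\log\det S'\ge p+p\log\epsilon$. Form $\mathcal L$ with $S'$ and $\lambda=\epsilon^2/32$. Any element-wise minimizer with $\mathcal L(X)\le\mathcal L(I)$ is then a $2\epsilon$-fit of $S$, and satisfies $\|X\|_0\le p+32p\epsilon^{-2}\log(1/\epsilon)$.

## IV. Algorithm Development

As in [2], the basic step changes one entry of $X$ and its mirror image. The inverse $Y=X^{-1}$ is then updated in $O(p^2)$ operations by the Sherman–Morrison–Woodbury formula. We use a damped step in place of exact minimization, so that the growth of $X$ is controlled by the decrease of $f_S$.

### A. The Element-wise Step

For a pair $(i,j)$, put $\rho=|y_{ij}-s_{ij}|$ and $\sigma=\operatorname{sgn}(y_{ij}-s_{ij})$. The step at $(i,j)$ is
$$X^+=X+\sigma\delta E_{ij},\qquad \delta=\frac{\rho}{2(1+\rho)^2}\le\frac18. \tag{1}$$

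**Lemma 1.** If $y_{ii},y_{jj}\le1+\rho$, then $X^+\succ0$ and
$$f_S(X)-f_S(X^+)\ge\frac{\rho\delta}2=\frac{\rho^2}{4(1+\rho)^2}. \tag{2}$$
If also $\rho>\epsilon$, where $0<\epsilon\le1$, the decrease exceeds $\epsilon^2/16$.

*Proof.* Let $A=\sigma Y^{1/2}E_{ij}Y^{1/2}$. Then $\operatorname{tr}A=\sigma y_{ij}$ and
$$\operatorname{tr}A^2=\tfrac12(y_{ij}^2+y_{ii}y_{jj})\le(1+\rho)^2.$$
The eigenvalues of $\delta A$ therefore lie in $(-\frac12,\frac12)$, so $X^+\succ0$. On this interval $-\log(1+z)\le-z+z^2$, which gives
$$f_S(X^+)-f_S(X)\le-\rho\delta+\delta^2(1+\rho)^2=-\rho\delta/2 .$$
The last claim holds because $\rho/(1+\rho)$ is increasing. ∎

For $S\in\mathcal C_p$, the hypothesis holds whenever the residual at $(i,j)$ is at least as large in absolute value as those at $(i,i)$ and $(j,j)$.

### B. Controlling the Number of Non-zeros

---

**The Greedy CD Algorithm**

Given $S\in\mathcal C_p$ and $\epsilon$, set $X^0=I$ and $k=0$.

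1. If $\rho(X^k)\le\epsilon$, return $X^k$.
2. Apply (1) at a pair with the largest absolute residual, obtaining $X^+$.
3. Set $X^{k+1}=X^+/\max\{1,\operatorname{tr}(SX^+)/p\}$, increase $k$ by one, and return to step 1.

---

If $a=\operatorname{tr}(SX^+)/p>1$, the rescaling changes $f_S$ by $p(\log a+1-a)\le0$. Hence it increases neither $f_S$ nor $\|X\|_1$, and every iterate satisfies
$$0\le\operatorname{tr}(SX^k)\le p. \tag{3}$$

### C. Controlling the Degree

The second algorithm retires a variable once it has been used $D$ times and replaces it by a new one. Its input is $T\in\mathcal C_q$, a tolerance $\eta\in(0,1]$ and an integer $D\ge2$.

It maintains a matrix $M\succ0$ of growing size, with inverse $Y$. Each index $i$ has a counter and a label $a(i)\in\{1,\dots,q\}$, and exactly one index with each label is *active*. Steps (1) are applied to $M$, with $\widetilde T=[t_{a(i)a(j)}]$ in place of $S$.

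---

**The Capped CD Algorithm**

Start with $M=I_q$ and $a(i)=i$, with all indices active and all counters zero.

1. While the largest diagonal entry $y_{hh}$ of $Y$ exceeds 2, apply (1) at $(h,h)$.
2. Find active $i,j$ maximizing $|y_{ij}-\tilde t_{ij}|$. If the maximum is at most $\eta$, return $M$. Otherwise apply (1) at $(i,j)$, and add one to the counter of each index in $\{i,j\}$.
3. Deactivate each active index whose counter equals $D$. For each of them, replace $M$ by $M\oplus[1]$, and make the new index active with the same label and counter zero. Return to step 1.

---

The inactive indices are hidden variables. The proof of Theorem 4 absorbs them into the original variables by a sparse orthogonal change of basis.

## V. Sparsity Analysis

We first determine the number of non-zeros, and then turn to the degree.

**Theorem 2.** For every $S\in\mathcal C_p$ and $0<\epsilon<1$, the Greedy CD algorithm stops within $107p/\epsilon^2$ iterations. Its output is an $\epsilon$-fit with
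$$\|X\|_0\le215\,p/\epsilon^2,\qquad \|X\|_1\le20\,p/\epsilon .$$

*Proof.* See Appendix B.

No condition number enters. In particular, the theorem covers singular $S$, for which $f_S$ is unbounded below.

**Theorem 3.** Let $0<\epsilon\le1/25$ and $p\ge\epsilon^{-2}$. There is a correlation matrix with $\frac12I\preceq S\preceq\frac32I$, all of whose $\epsilon$-fits satisfy
$$\|X\|_0\ge\frac{p}{2700\,\epsilon^2}\cdot\frac{\log(p\epsilon^2)}{\log p}.$$

*Proof.* See Appendix B.

Consequently, for $\epsilon\le1/25$ and $p\ge\epsilon^{-3}$,
$$\frac{p}{8100\,\epsilon^2}\le\mathcal N(p,\epsilon)\le\frac{215\,p}{\epsilon^2},\qquad \mathcal D(p,\epsilon)\ge\frac1{8100\,\epsilon^2}-1. \tag{4}$$

Theorem 2 allows vertices of degree $p-1$. The next theorem shows that they are never needed.

**Theorem 4.** For every $S\in\mathcal C_p$ and $0<\epsilon\le1/2$, one can compute in $O(p^3\epsilon^{-2}\log(1/\epsilon))$ arithmetic operations an $\epsilon$-fit with
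$$\deg(X)=O\big(\epsilon^{-6}\log^2(1/\epsilon)\big),\qquad X\preceq O\big(\epsilon^{-4}\log(1/\epsilon)\big)\,I .$$

*Proof.* See Appendix B.

Our main theorem brings the degree to within a factor $O(\log(1/\epsilon))$ of the order required by (4).

**Theorem 5.** There is an absolute constant $C$ such that, for every $p$ and $0<\epsilon\le1/2$,
$$\mathcal D(p,\epsilon)\le C\epsilon^{-2}\log(1/\epsilon).$$

*Proof.* See Appendix B.

The proof of Theorem 5 is geometric, and its parts fit together as follows. By Lemma 4, it is enough to find vectors and a graph such that the squared lengths and the inner products along the edges force all inner products to be close to $S$. Lemma 5 shows that this happens if each vector lies in the span of its earlier neighbours.

We represent $S$ approximately by lattice points in dimension $O(\epsilon^{-2}\log p)$. Proposition 1 shows that these points satisfy many exact linear relations whose length does not depend on $p$. Proposition 2 selects relations so that the resulting graph has bounded degree apart from a few edges. Proposition 3 replaces those edges by chains of small cliques.

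**Remark 2.** Theorem 5 is an existence result. Unlike Theorem 4, it gives no bound on the entries of $X$ or on the time needed to compute them.

**Remark 3.** Let $S$ be the sample covariance of $n$ independent $N(0,\Sigma)$ vectors, where $\Sigma$ is any correlation matrix. Suppose $\|S-\Sigma\|_\infty\le\epsilon<1$, as is typical for $\epsilon$ of order $\sqrt{\log p/n}$. Applying Theorem 2 to $S/2$ with tolerance $\epsilon/2$, and halving the output, gives an estimate with $O(pn/\log p)$ non-zeros whose inverse is within $2\epsilon$ of $\Sigma$. Thus a graph of average degree of order $n/\log p$, with all residuals at the noise level, is available whether or not $\Sigma^{-1}$ is sparse.

## VI. Conclusion

We have studied how sparse a precision matrix can be under the entrywise residual bound shared by the $l_0$ and $l_1$ penalized estimators. For $p\ge\epsilon^{-3}$ the worst case number of non-zeros is of order $p/\epsilon^2$, and greedy coordinate descent attains it. The worst case maximum degree lies between constant multiples of $\epsilon^{-2}$ and $\epsilon^{-2}\log(1/\epsilon)$.

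We have not determined whether this logarithm is necessary. Also, our fits need not reproduce $S$ exactly on their support, as the fixed points in [2] do. We do not know whether the same sparsity is possible for every $S\succ0$ under that extra requirement.

## Appendix A

Three published results are used.

**(R1) Johnson–Lindenstrauss [11], in inner product form.** There is an absolute constant $C_0\ge1$ with the following property. For $S\in\mathcal C_p$, $0<\eta<1/2$ and $r=\lfloor C_0\eta^{-2}\log p\rfloor$, there are $u_1,\dots,u_p\in\mathbb R^r$ with $|\langle u_i,u_j\rangle-s_{ij}|\le\eta$ for all $i,j$.

**(R2) Warren [17].** Consider $N$ real polynomials of degree at most $d$ in $\nu\le N$ variables. At the points where none of them vanishes, they take at most $(4edN/\nu)^\nu$ different sign vectors.

**(R3) Marcus, Spielman and Srivastava [19, Theorem 5.3].** For $d\ge2$, the edges of any $d$-regular graph can be given signs so that all eigenvalues of the signed adjacency matrix are at most $2\sqrt{d-1}$. For a bipartite graph the spectrum is symmetric, so this also bounds the operator norm.

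## Appendix B

**Proof of Theorem 1.** (a) If $\rho(X)>\epsilon$, apply (1) at a pair with the largest absolute residual. By Lemma 1, $f_S$ falls by more than $\epsilon^2/16\ge2\lambda$, while the penalty grows by at most $2\lambda$. So $X$ is not an element-wise minimizer.

The $l_1$ minimizer is characterized by $X^{-1}-S=\mu\Gamma$, where $|\gamma_{ij}|\le1$ and $\gamma_{ij}=\operatorname{sgn}(x_{ij})$ on the support. Since $x_{ii}>0$, we get $\rho(X)=\mu$.

(b) The matrix $(\frac12+2\mu)I+(\frac12-\mu)\mathbf 1\mathbf 1^T$ is positive definite. Its inverse $X$ has all off-diagonal entries negative, so it satisfies the characterization in (a).

(c) Let $S_0=(pI-\mathbf 1\mathbf 1^T)/(p-1)$ and $S=(1-\tau)S_0+\tau I$, with $0<\tau\le1/2$. Then
$$\mathcal L(S^{-1})\le\log\det S+p+\lambda p^2\to-\infty\quad\text{as }\tau\to0 .$$
The kernel of $S_0$ is spanned by $\mathbf 1$, and $\mathbf 1^TE_{ij}\mathbf 1>0$. So there are $\theta,c>0$ with $S_0+\theta E_{ij}\succeq2cI$ for all $i\ne j$. If $x_{ij}=0$, then
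$$\operatorname{tr}(SX)\ge\tfrac12\operatorname{tr}\big((S_0+\theta E_{ij})X\big)\ge c\operatorname{tr}X .$$
Hence $\mathcal L(X)\ge p+p\log c$, independently of $\tau$. For small $\tau$, such an $X$ is not a global minimizer. ∎

**Proof of Theorem 2.** Let $X,X'$ be two iterates. By (3),
$$\operatorname{tr}(X^{-1}X')\le p+\rho(X)\|X'\|_1 .$$
Apply the arithmetic–geometric mean inequality to the eigenvalues of $X^{-1}X'$, and use (3) again for the trace terms of $f_S$. This gives
$$f_S(X)-f_S(X')\le p+p\log\Big(1+\frac{\rho(X)\|X'\|_1}{p}\Big). \tag{5}$$

Choose $L$ with $1\le2^L\epsilon<2$, and put $\epsilon_l=2^{L-l}\epsilon$ for $0\le l\le L$. Let $k_l$ be the first $k$ with $\rho(X^k)\le\epsilon_l$. We show by induction that $k_l$ is finite and that
$$\epsilon_l\|X^{k_l}\|_1\le20p. \tag{6}$$
Since $\|I-S\|_\infty\le1$, we have $k_0=0$, and (6) holds for $l=0$.

Let $l\ge1$, and take any finite $k$ with $k_{l-1}\le k\le k_l$. Put
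$$u=\frac{f_S(X^{k_{l-1}})-f_S(X^k)}{p}\ge0 .$$
Every step between these two iterates has $\rho>\epsilon_l$. By (2), the step lengths $\delta$ sum to at most $2pu/\epsilon_l$. The induction hypothesis then gives
$$\epsilon_l\|X^k\|_1\le(10+2u)p. \tag{7}$$
Substituting (7) and $\rho(X^{k_{l-1}})\le2\epsilon_l$ into (5), we obtain $u\le1+\log(21+4u)$. The function $u-1-\log(21+4u)$ increases on $u\ge0$ and is positive at $u=5$. Hence $u<5$.

Each step lowers $f_S$ by more than $\epsilon_l^2/16$, so $k-k_{l-1}\le80p/\epsilon_l^2$. Thus $k_l$ is finite, and (7) gives (6). Summing over $l$,
$$k_L\le\frac43\cdot\frac{80p}{\epsilon^2}<\frac{107p}{\epsilon^2}.$$
Each iteration creates at most two non-zeros, which gives the bound on $\|X\|_0$. The bound on $\|X\|_1$ is (6) with $l=L$. ∎

**Proof of Theorem 3.** Put $d=\lfloor1/(144\epsilon^2)\rfloor\ge4$ and $g=\lfloor p/(2d)\rfloor$. Then
$$d\ge\frac1{180\epsilon^2},\qquad g\ge\frac p{3d}\ge48p\epsilon^2 . \tag{8}$$
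Fix $d$ left groups and $d$ right groups of $g$ indices each, all disjoint. Join every left group to every right group by a perfect matching. This produces $(g!)^{d^2}$ different $d$-regular bipartite graphs $H$.

For each $H$, take a signed adjacency matrix $A_H$ from (R3), padded with zeros to size $p$, and put $S_H=I+3\epsilon A_H$. Since $6\epsilon\sqrt d\le1/2$, we have $\frac12I\preceq S_H\preceq\frac32I$.

Let $h$ be the least integer such that every $S_H$ has an $\epsilon$-fit with at most $h$ edges, and put $\nu=p+h\le p^2$. Consider the $p^2$ polynomials
$$P_{ij}(X)=[\operatorname{adj}X]_{ij}^2-\tfrac94\epsilon^2(\det X)^2,$$
which have degree at most $2p$. At an $\epsilon$-fit of $S_H$, the value $P_{ij}$ is positive if $i=j$ or $ij\in H$, and negative otherwise. So the sign vector determines $H$.

There are at most $p^{2h}$ graphs with $h$ edges. The symmetric matrices whose graph lies in a given one have $\nu$ free entries. By (R2), they produce at most $(8ep^3/\nu)^\nu\le p^{3\nu}$ sign vectors. Therefore $(g!)^{d^2}\le p^{5\nu}$. Using $g!\ge(g/e)^g$ and (8),
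$$5\nu\log p\ge d^2g\log(p\epsilon^2)\ge\frac{p}{540\epsilon^2}\log(p\epsilon^2).$$
By the choice of $h$, some $S_H$ has only fits with $\|X\|_0\ge p+2h\ge\nu$. ∎

Theorem 4 rests on the next two lemmas.

**Lemma 2.** Let $\kappa\ge2$, and suppose
$$D>32\kappa\eta^{-2}(1+\log D). \tag{9}$$
Then the Capped CD algorithm stops after at most $32q\eta^{-2}(1+\log D)$ applications of (1), with fewer than $q/(\kappa-1)$ inactive indices. Its output satisfies $\deg(M)\le D$, $M\preceq DI$ and $\|M^{-1}\|_\infty\le2$. The submatrix of $M^{-1}$ on the active indices, ordered by label, is entrywise within $\eta$ of $T$.

*Proof.* The matrix $\widetilde T$ is always positive semi-definite with diagonal at most 1. Lemma 1 applies in step 2 by the choice of $(i,j)$. It applies in step 1 because there $\rho=y_{hh}-\tilde t_{hh}>1$ and $y_{hh}\le1+\rho$. So $M$ stays positive definite, and each application of (1) lowers $f_{\widetilde T}(M)$ by at least $\eta^2/16$.

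An index takes part in step 2 at most $D$ times. Its row therefore has at most $D$ off-diagonal non-zeros, of total absolute value at most $D/16$.

Just before an update in step 1, we have $|y_{jh}|\le y_{hh}$ for all $j$. The identity $[MY]_{hh}=1$ then gives
$$m_{hh}\le\frac1{y_{hh}}+\frac D{16}<\frac12+\frac D{16}.$$
That update adds at most $1/8$ to $m_{hh}$, and all updates in step 2 together add at most $D/8$. Hence every diagonal entry is always at most $1+3D/16$. Every absolute row sum is then at most $1+D/4\le D$, so $M\preceq DI$ throughout.

Suppose that at some time there have been $K$ applications of (1), and that $R$ indices have been replaced. The objective starts at a value at most $q$, and each new index adds at most 1 to it. It is at least $-(q+R)\log D$. Thus
$$K\le16(q+R)\eta^{-2}(1+\log D).$$
The counters give $RD\le2K$, so (9) implies $R<(q+R)/\kappa$. This is $R<q/(\kappa-1)$, and the bound on $K$ follows. The remaining claims are the stopping conditions. ∎

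**Lemma 3.** Let $S\in\mathcal C_p$, let $\kappa=2^s$ with $s\ge1$, and put $b=\lfloor p/\kappa\rfloor$. There is an orthogonal matrix $Q$, and a partition of its columns into sets $U$ and $V$ with $|V|=b$, such that:

(i) $\|Q^TSQ\|_\infty\le2$;

(ii) each row of $Q$ has at most $s+1$ non-zeros, and each column has at most $\kappa$;

(iii) each row has absolute sum at most $5/2$ over $U$, and at most $\kappa^{-1/2}$ over $V$.

*Proof.* Call $x^TSx$ the variance of $x$. Divide the vectors $e_i$ into $b$ groups of size $\kappa$, and place those left over in $U$.

Within each group, pair the vectors and replace each pair $x,x'$ by $(x\pm x')/\sqrt2$. The two new variances sum to at most 2. Place a vector with the larger variance in $U$ and retain the other, whose variance is at most 1. Repeat this with the retained vectors. After $s$ rounds one vector remains in each group, and it is placed in $V$.

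The resulting vectors are orthonormal and have variance at most 2, which gives (i). Those placed in $U$ in round $l$ have disjoint supports and non-zero entries $\pm2^{-l/2}$. Those in $V$ have disjoint supports and non-zero entries $\pm\kappa^{-1/2}$. Since $\sum_{l\ge1}2^{-l/2}<5/2$, both (ii) and (iii) follow. ∎

**Proof of Theorem 4.** Put $\eta=\epsilon/25$, and let $\kappa=2^s$ be the least power of two with $\kappa\ge(72/\epsilon)^2$. Let $D$ be the least integer $D\ge2$ satisfying (9), so that $D=O(\epsilon^{-4}\log(1/\epsilon))$.

Take $Q$ from Lemma 3. Run the Capped CD algorithm on the submatrix $T$ of $\frac12Q^TSQ$ indexed by $U$. Its size is $q=p-b\le(b+1)(\kappa-1)$, so by Lemma 2 there are at most $b$ inactive indices. Pad the output with an identity block to size $p$. Place each active index at the position in $U$ given by its label, and place all other indices in $V$. Call the result $M$, and set
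$$X=\tfrac12QMQ^T .$$

Then $X^{-1}-S=Q\Delta Q^T$, where $\Delta=2M^{-1}-Q^TSQ$. The entries of $\Delta$ are at most $2\eta$ in absolute value on $U\times U$, and at most 6 elsewhere. By Lemma 3(iii),
$$\rho(X)\le2\eta(5/2)^2+6(5\kappa^{-1/2}+\kappa^{-1})\le12.5\,\eta+36\kappa^{-1/2}\le\epsilon .$$
Also $X\preceq(D/2)I$, and Lemma 3(ii) gives $\deg(X)\le(s+1)(D+1)\kappa$. Each application of (1) costs $O(p^2)$ operations, and the remaining work costs $O(p^3)$. ∎

We now prepare the proof of Theorem 5. Two families of vectors $(w_i)$ and $(z_i)$, possibly in different Euclidean spaces, are said to **agree on** a graph $G$ if $\langle w_i,w_j\rangle=\langle z_i,z_j\rangle$ whenever $i=j$ or $ij\in G$. The first lemma is a limiting form of Dempster's completion theorem [1].

**Lemma 4.** Suppose that every family $(w_i)$ agreeing with $(z_i)$ on $G$ satisfies $|\langle w_i,w_j\rangle-s_{ij}|<\epsilon$ for all $i,j$. Then $S$ has an $\epsilon$-fit whose graph is contained in $G$.

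*Proof.* Let $Z$ be the Gram matrix of $(z_i)$, and let $\tau>0$. The function $f_{Z+\tau I}$ has compact sublevel sets in the positive definite cone. So it has a minimizer $X_\tau$ among matrices whose graph is contained in $G$.

By stationarity, $X_\tau^{-1}$ equals $Z+\tau I$ on the diagonal and on $G$. These positive definite matrices thus stay bounded as $\tau\to0$. Any limit point is the Gram matrix of a family agreeing with $(z_i)$ on $G$. Hence $\rho(X_\tau)<\epsilon$ for some $\tau$. ∎

A **spanning scheme** for $v_1,\dots,v_p$ consists of:

- a set $B$ indexing a basis of their span;
- an ordering of the indices in which $B$ comes first;
- for each $b\notin B$, a set $P_b$ of earlier indices, called its *parents*, with $v_b\in\operatorname{span}\{v_j:j\in P_b\}$.

The graph of the scheme has a clique on $B$ and joins each $b\notin B$ to its parents. The next lemma is the lateration argument of [12], [13], adapted so that vectors which are not parents may move.

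**Lemma 5.** Let $G_0$ be the graph of a spanning scheme for $(v_i)$. Let $(z_i)$ be vectors in the same space, with $z_i=v_i$ whenever $i$ is in $B$ or is a parent. If $(w_i)$ agrees with $(z_i)$ on $G_0$, there is a linear isometry $J$, defined on the span of the $v_i$, such that
$$\|w_i-Jv_i\|=\|z_i-v_i\|\quad\text{for all }i .$$

*Proof.* Since $B$ is a clique, setting $Jv_i=w_i$ for $i\in B$ defines a linear isometry. Proceed along the ordering. Write $v_b=\sum_{j\in P_b}\beta_jv_j$. By induction $w_j=Jv_j$ for $j\in P_b$, so
$$\langle w_b,Jv_b\rangle=\sum_j\beta_j\langle w_b,w_j\rangle=\sum_j\beta_j\langle z_b,v_j\rangle=\langle z_b,v_b\rangle .$$
Together with $\|w_b\|=\|z_b\|$ and $\|Jv_b\|=\|v_b\|$, this proves the claim for $b$. ∎

For the rest of the appendix, fix $S\in\mathcal C_p$ and $0<\epsilon\le1/2$, and put $\eta=\epsilon/7$. Take $r$ and $u_i\in\mathbb R^r$ from (R1). Round each $u_i$ to a nearest point $v_i$ of the lattice $(\eta/\sqrt r)\mathbb Z^r$. Since $\|u_i\|\le1+\eta/2$ and $\|v_i-u_i\|\le\eta/2$,
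$$\|v_i\|\le1+\eta,\qquad|\langle v_i,v_j\rangle-s_{ij}|\le3\eta . \tag{10}$$
It follows that, for any linear isometry $J$,
$$\max_i\|w_i-Jv_i\|\le\eta\quad\Longrightarrow\quad\max_{i,j}|\langle w_i,w_j\rangle-s_{ij}|\le6\eta<\epsilon . \tag{11}$$

Let $m$ be the least positive integer with $m>16C_0\eta^{-2}\log(12m/\eta)$. Then
$$m=O(\epsilon^{-2}\log(1/\epsilon)),\qquad m\ge16\eta^{-2}>3000,\qquad(12m/\eta)^r<p^{m/16}. \tag{12}$$

Propositions 1–3 assume that $p\ge m^{100}$. Put $N_0=\lceil p^{1/8}\rceil$. A **relation** is a non-empty set $R$ of at most $2m$ indices such that $\sum_{i\in R}\pm v_i=0$ for some choice of signs.

**Proposition 1.** Every set of $N_0$ indices contains a relation.

*Proof.* A sum of $m$ of the $v_i$ has norm at most $2m$. It is therefore $\eta/\sqrt r$ times an integer vector whose absolute coordinates sum to at most $2mr/\eta$. The number of such vectors is at most
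$$2^r\binom{r+\lfloor2mr/\eta\rfloor}{r}\le\big(2e(1+2m/\eta)\big)^r\le(12m/\eta)^r<p^{m/16}.$$
The given set has at least $(N_0/m)^m>p^{m/16}$ subsets of size $m$. Two of them have the same sum, and their symmetric difference is a relation. ∎

**Proposition 2.** There is a spanning scheme for $(v_i)$, with graph $G_0$, and a set $F$ of at most $p/(10m)$ edges of $G_0$, such that:

(i) $G_0\setminus F$ has maximum degree at most $26m$;

(ii) at least $p/5$ indices are *free*, meaning that they are not in $B$, are not parents, and lie on no edge of $F$.

*Proof.* Put $N=N_0^2$. For each set of $N$ indices, fix a maximal family of disjoint relations inside it. By Proposition 1, this family leaves fewer than $N_0$ of the indices uncovered.

*Windows.* We use a quadratic Sidon set of the type introduced in [20]. Let $a_t=t+2Nt^2$ for $0\le t<N$, so that $0\le a_t<2N^3$. The sum $a_t+a_{t'}$ determines $t+t'$ and $t^2+t'^2$, and hence the unordered pair $t,t'$. So two different translates of $\{-2a_t:0\le t<N\}$ share at most one point.

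For each position $b$ with $4N^3<b\le p$, define the window
$$W_b=\{b\}\cup\{2\lfloor b/2\rfloor-2a_t:\ 1\le t<N\}.$$
It consists of $b$ and $N-1$ smaller, positive, even positions. If $b\ne b'$ have the same parity, then
$$|W_b\cap W_{b'}|\le1. \tag{13}$$
For even $b,b'$ this holds because the windows are different translates of the set above. For odd $b,b'$ their even parts lie in different translates, and their odd elements differ.

*Parents.* Assign the indices to the positions $1,\dots,p$ by a uniformly random bijection, and write $\pi(b)$ for the index at position $b$. Suppose $b>4N^3$ and $\pi(b)$ belongs to a relation in the family fixed for $\pi(W_b)$. Then the positions of the other members of that relation are declared the parents of $b$. There are fewer than $2m$ of them, they are even and smaller than $b$, and $v_{\pi(b)}$ lies in the span of their vectors. Every other position is called an *orphan*.

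Given the set $\pi(W_b)$, the index $\pi(b)$ is uniform in it. So the expected number of orphans is at most
$$4N^3+\frac{pN_0}{N}\le256p^{3/4}+p^{7/8}\le2p^{7/8}. \tag{14}$$

*Loads.* For an even position $j$ and $s\in\{0,1\}$, let $L_{j,s}$ be the number of positions of parity $s$ that have $j$ as a parent. At most $N-1$ positions $b\ne j$ of that parity have $j\in W_b$. By (13), the corresponding sets $W_b\setminus\{j\}$ are disjoint.

Condition on $\pi(j)$ and on the unordered sets $\pi(W_b\setminus\{j\})$. This fixes the family of relations in each of these windows. The indices $\pi(b)$ remain independent, each uniform on $N-1$ values. Position $j$ is a parent of $b$ only if $\pi(b)$ lies in the relation containing $\pi(j)$, and this has conditional probability at most $2m/(N-1)$. Hence
$$\mathbb E\binom{L_{j,s}}{12m}\le\frac{(2m)^{12m}}{(12m)!}\le(e/6)^{12m}\le2^{-12m}.$$
For integers $L\ge t\ge1$ we have $L\le t\binom Lt$. There are at most $p$ pairs $(j,s)$, so
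$$\mathbb E\sum_{j,s}L_{j,s}\,\mathbb I(L_{j,s}\ge12m)\le12m\,2^{-12m}p. \tag{15}$$

*The scheme.* Identify each index with its position. Choose a basis set $B$, so that $|B|\le r$. Move it to the front of the ordering and discard the parent sets of its members. Give every orphan outside $B$ the parent set $B$. This is a spanning scheme.

Let $F$ consist of the edges inside $B$, the edges between $B$ and the orphans, and the edges of $G_0$ counted by some $L_{j,s}\ge12m$. By (14) and (15), there is a choice of $\pi$ for which
$$|F|\le r^2+2rp^{7/8}+12m\,2^{-12m}p .$$
From (12) and $p^{0.01}\ge m>3000$ we get $r\le m\log p\le p^{0.03}$. The first two terms thus sum to at most $3p^{0.905}\le3p/m^9$, and so $|F|\le p/(10m)$.

In $G_0\setminus F$, an index is joined to fewer than $2m$ parents and to fewer than $12m$ children of each parity. This proves (i). Every parent is even or lies in $B$, so at least $p/2-r-2|F|\ge p/5$ odd positions are free. This proves (ii). ∎

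**Proposition 3.** There are vectors $z_i\in\mathbb R^r$ and a graph $G$ of maximum degree at most $30m$ such that:

(i) $\|z_i-v_i\|\le\eta$ for all $i$, and $z_i=v_i$ unless $i$ is free;

(ii) every family agreeing with $(z_i)$ on $G$ also agrees with it on $G_0$.

*Proof.* For each $e\in F$ and each endpoint $i$ of $e$, choose a block $K_{i,e}$ of $m$ free indices. Since $2m|F|\le p/5$, the blocks can be taken disjoint.

Consider a block $K=K_{i,e}$. For independent uniform signs, $\mathbb E\|\sum_{l\in K}\sigma_lv_l\|^2\le4m$. Fix signs for which the norm is at most $2\sqrt m$, and put
$$z_j=v_j+\frac{\sigma_j}{m}\Big(v_i-\sum_{l\in K}\sigma_lv_l\Big),\qquad j\in K .$$
Put $z_j=v_j$ outside the blocks. Then $\|z_j-v_j\|\le4/\sqrt m\le\eta$, which gives (i). The endpoint $i$ is not free, so
$$\sum_{j\in K_{i,e}}\sigma_jz_j=v_i=z_i. \tag{16}$$

Form $G$ from $G_0\setminus F$ by adding two kinds of cliques.

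- For each index $i$ on an edge of $F$, list its blocks as $K_1,K_2,\dots$ and put $K_0=\{i\}$. Make every $K_{l-1}\cup K_l$ a clique.
- For each $e=ij\in F$, make $K_{i,e}\cup K_{j,e}$ a clique.

A member of a block gains neighbours only in its own block, in the two adjacent sets of its list, and in one partner block. An endpoint gains $m$ neighbours. So degrees grow by at most $4m$.

Let $(w_j)$ agree with $(z_j)$ on $G$. Linear combinations indexed within one clique have the same inner products in both families. In particular, a combination that vanishes for $z$ also vanishes for $w$. Applying this to (16) along each list gives
$$\sum_{j\in K_{i,e}}\sigma_jw_j=w_i$$
for every block. For $e=ij\in F$, the clique $K_{i,e}\cup K_{j,e}$ now gives $\langle w_i,w_j\rangle=\langle z_i,z_j\rangle$. All other edges of $G_0$ belong to $G$, so (ii) holds. ∎

**Proof of Theorem 5.** We find an $\epsilon$-fit of degree at most $30m$, which suffices by (12). The argument depends on the size of $p$.

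$[\mathbf C_1]$: $p\ge m^{100}$. Take $(z_i)$ and $G$ from Proposition 3. Any family $(w_i)$ agreeing with $(z_i)$ on $G$ agrees with it on $G_0$. Free indices are not parents and are not in $B$, so Lemma 5 gives $\|w_i-Jv_i\|\le\eta$ for all $i$. By (11) and Lemma 4, $S$ has an $\epsilon$-fit whose graph is contained in $G$.

$[\mathbf C_2]$: $p<m^{100}$. By (12), $r\log m<\frac{100}{16}m\log m$, so $r<7m$. If $p\le r$, the fit $(S+\epsilon I)^{-1}$ has degree less than $7m$.

Otherwise, choose $z_i\in\mathbb R^r$ with $\|z_i-v_i\|\le\eta$ such that any $r$ of them are linearly independent. Then $B=\{1,\dots,r\}$ and $P_b=\{b-r,\dots,b-1\}$ define a spanning scheme for $(z_i)$. Its graph has degree at most $2r<14m$. By Lemma 5, applied with $(z_i)$ in both roles, every family agreeing with $(z_i)$ on this graph has the same Gram matrix as $(z_i)$. By (11), that matrix is entrywise within $6\eta$ of $S$, and Lemma 4 gives the required fit. ∎

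## References

[1] A. P. Dempster, "Covariance selection," *Biometrics*, vol. 28, 1972.

[2] G. Marjanovic and A. O. Hero III, "$l_0$ sparse inverse covariance estimation," *IEEE Trans. Signal Process.*, vol. 63, 2015. arXiv:1408.0850.

[3] O. Banerjee, L. El Ghaoui, and A. d'Aspremont, "Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data," *J. Mach. Learn. Res.*, vol. 9, 2008.

[4] J. Friedman, T. Hastie, and R. Tibshirani, "Sparse inverse covariance estimation with the graphical lasso," *Biostatistics*, vol. 9, 2008.

[5] K. Scheinberg and I. Rish, "Learning sparse Gaussian Markov networks using a greedy coordinate ascent approach," in *Proc. ECML PKDD*, 2010.

[6] C. C. Johnson, A. Jalali, and P. Ravikumar, "High-dimensional sparse inverse covariance estimation using greedy methods," in *Proc. AISTATS*, 2012. arXiv:1112.6411.

[7] C. Ferrando, M. Fuentes, B. Mullins, C. Musco, and D. Sheldon, "Private adaptive covariance estimation via Gaussian graphical models," arXiv:2605.24295, 2026.

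[8] I. Echave-Sustaeta Rodríguez, A. Abiad, and F. Röttger, "Learning Gaussian graphical models under total positivity via spectral graph sparsification," arXiv:2605.17154, 2026.

[9] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[10] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," in *Proc. FOCS*, 2010.

[11] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, vol. 26, 1984.

[12] Z. Zhu, A. M.-C. So, and Y. Ye, "Universal rigidity and edge sparsification for sensor network localization," *SIAM J. Optim.*, vol. 20, 2010.

[13] A. Y. Alfakih, N. Taheri, and Y. Ye, "Toward the universal rigidity of general frameworks," arXiv:1009.1185, 2010.

[14] K. G. Larsen and J. Nelson, "Optimality of the Johnson–Lindenstrauss lemma," in *Proc. FOCS*, 2017.

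[15] N. Alon and B. Klartag, "Optimal compression of approximate inner products and dimension reduction," in *Proc. FOCS*, 2017. arXiv:1610.00239.

[16] L. G. Khachiyan, "Rounding of polytopes in the real number model of computation," *Math. Oper. Res.*, vol. 21, 1996.

[17] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.

[18] D. Aharonov and L. Zhou, "Hamiltonian sparsification and gap-simulations," arXiv:1804.11084, 2018.

[19] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families I: Bipartite Ramanujan graphs of all degrees," *Ann. of Math.*, vol. 182, 2015. Theorem numbering as in arXiv:1304.4132.

[20] P. Erdős and P. Turán, "On a problem of Sidon in additive number theory, and on some related problems," *J. London Math. Soc.*, vol. 16, 1941.
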